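\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Abstaining Without Error from Nonlinear Models,\\ and Polynomial Partitioning in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain can hope to make no errors at all. We determine how much it must know to achieve this, when the labels of an unlabeled dataset come from a model with $k$ real parameters and algebraic degree $D$. In the worst case, zero error at abstain rate $\alpha$ costs $k\log(D/\alpha)$ bits, up to an additive $O(k\log k+k\log\log(D/\alpha))$. No margin, norm or precision is assumed. Earlier methods give bounds that grow like $\binom{k+D}{k}$, or like $k^2\log k$. Our main tool is a polynomial partitioning theorem whose degree is polynomial in the dimension. The bits can moreover be obtained from sign tests of low degree. This yields decision trees of depth $O(k\log(nD))$ for point location among $n$ polynomials, with tests whose degree is polynomial in $k$ and $D$ and independent of $n$. The results extend to ReLU networks and to ensembles of specialists built from unlabeled data.
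\end{abstract}

\section{Introduction}

Suppose the head office of a bank decides loan applications with an elaborate model, and wants its branches to handle most cases themselves. It sends each branch a short memo about the model. A branch may then decide an application or refer it to the head office. Referrals are slow, so there should be few of them. But the branch must never decide a case differently from the head office. How long must the memo be?

Rounding the model's parameters does not work, because the applicants may lie arbitrarily close to its decision boundary. The memo has to be adapted to the applicants, who play the role of unlabeled data. The question is then about one end of the tradeoff between erring and abstaining \cite{C70}, the end at which no errors are allowed \cite{RS88,EYW10}.

Balsubramani \cite{B16} computed this whole tradeoff in a semi-supervised game. There the classifier sees the unlabeled test data, along with some given information that constrains their labels. He also drew attention to the possibility that the optimal error falls to zero while the abstain rate is still below one. His analysis says how best to use the information. It leaves open how much information is needed, and whether unlabeled data can tell us which information to ask for.

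For linear models the answer is known up to a logarithmic factor \cite{BKMS21}. For nonlinear models with many parameters, there have been two approaches. One treats every monomial as a separate parameter, and so pays for $\binom{k+D}{k}$ dimensions instead of $k$ \cite{HRS20,DGM22}. The other decomposes the parameter space by the methods of real algebraic geometry \cite{CEGS91,G15}, using polynomials whose degree grows at least factorially with $k$. Neither comes near the roughly $k\log(D/\epsilon)$ bits that suffice when an error rate $\epsilon$ is tolerated.

Our primary contribution is to close this gap. Forbidding errors costs only $O(\log k+\log\log(D/\alpha))$ extra bits per parameter, for every model and dataset (Theorem \ref{thm:frontier}). This follows from a geometric statement of independent interest (Theorem \ref{thm:components}). Given any number of hypersurfaces of degree $D$ in $\RR^k$, we can cut space with about $k^2$ polynomials of degree $O(kD/\alpha)$ so that every piece meets at most an $\alpha$ fraction of the hypersurfaces. To our knowledge, this is the first such decomposition with polynomial dependence on the dimension.

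Section \ref{sec:setup} gives the setting, and Section \ref{sec:bits} presents these two results. In Section \ref{sec:questions} we show that the necessary bits can be obtained as signs of low-degree polynomials in the parameters. This gives decision trees for point location with the depth of Grigoriev's \cite{Gr00}, but with tests whose degree no longer grows with the number of polynomials. Section \ref{sec:spec} returns to the game of \cite{B16} and builds an ensemble for it from unlabeled data. Related work and limitations are discussed in Section \ref{sec:disc}. All proofs are in Appendix \ref{sec:proofs}.

\section{A Setting with Unlabeled Data}
\label{sec:setup}

As in \cite{B16}, we are given unlabeled examples $x_1,\dots,x_n$, on which we are evaluated. An \emph{abstaining classifier} is a vector in $\{-1,+1,\bot\}^n$. Its \emph{abstain rate} is the fraction of entries equal to $\bot$. Its \emph{error rate} is the fraction of all $n$ examples on which it predicts the wrong label.

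\begin{defn}
A \textbf{model} with $k$ parameters and degree $D$ assigns labels $z_j(\theta)\in\{-1,+1\}$, $j\in[n]$, to each $\theta\in\RR^k$. Each $z_j(\theta)$ is a function of the signs, in $\{-,0,+\}$, of finitely many real polynomials in $\theta$ whose degrees sum to at most $D$.
\end{defn}

The polynomials and the function may depend on $x_j$ in any way. A weighted majority vote over $k$ predictors has $D=1$. Low-rank classifiers, polynomial networks and trees with linear splits are also models in this sense.

The memo of the introduction names one classifier from a list, which is prepared from the unlabeled data before $\theta$ is known.

\begin{defn}
$N(k,D,\alpha,\epsilon)$ is the least $N$ with the following property. For every dataset and every model with $k$ parameters and degree $D$, there is a list of $N$ classifiers of abstain rate at most $\alpha$ such that, for each $\theta$, one of them has error rate at most $\epsilon$.
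\end{defn}

So $\log N$ is the number of bits needed. A list with $\epsilon=0$ is also called a family of brackets, and is closely related to a family of containers \cite{DGM22}.

Two examples show why $\epsilon=0$ is difficult. First, bounded VC dimension does not bound the length of the list: the lines of finite projective planes have VC dimension two and need arbitrarily long lists (see \cite{AHW87,BKMS21}). Second, labels of examples are not enough. Place the examples on a circle and label them by a halfplane. If every observed label is negative, any unobserved example could be the only positive one, so an error-free classifier must abstain on all of them.

Throughout, $k,D\ge1$, logarithms are base 2, and $C$ and the constants in $O(\cdot)$ are absolute. Given a finite family of nonzero polynomials on $\RR^k$, a \emph{sign cell} is a maximal set on which each member has a constant nonzero sign. A \emph{component} is a connected component of a sign cell.

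\section{Abstaining with a Fixed Number of Bits}
\label{sec:bits}

Our first result describes the tradeoff among information, abstentions and errors.

\begin{thm}
\label{thm:frontier}
Let $\alpha,\epsilon\ge0$, and suppose $\beta:=\alpha+\epsilon\in(0,\frac1{12}]$. Then
\[
\left(\frac{D}{66\,\beta}\right)^{k}\;\le\;N(k,D,\alpha,\epsilon)\;\le\;\left(C\,k^2\,\frac{D}{\beta}\,\log^2\frac{kD}{\beta}\right)^{k}.
\]
The upper bound holds for all $\beta\in(0,\frac12]$.
\end{thm}

Both bounds have exponent exactly $k$, and both depend on $\alpha$ and $\epsilon$ only through their sum. Errors can therefore be exchanged for abstentions at little cost in information. The upper bound comes from the following decomposition of the parameter space.

\begin{thm}
\label{thm:components}
Let $f_1,\dots,f_n$ be nonzero polynomials of degree at most $D$ on $\RR^k$, and let $\alpha\in(0,\frac12]$. There is a family of $O(k^2\log^2(kD/\alpha))$ nonzero polynomials of degree at most $\lceil 4kD/\alpha\rceil$, each of whose components meets the zero sets of at most $\alpha n$ of the $f_j$.
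\end{thm}

We prove this through a game, in which an adversary picks a distribution $\pi$ over parameters and we respond with a family of polynomials. Let $V_E$ be the space of polynomials of degree at most $E$ on $\RR^k$, and let $M=\binom{E+k}{k}$ be its dimension. Call a set $\Theta\subset\RR^k$ \emph{generic} if no nonzero member of $V_E$ vanishes at $M$ of its points. Call a distribution on a finite generic set \emph{light} if every point has mass at most $1/(M+1)$.

Our response starts by putting $\pi$ in radial isotropic position \cite{Ba98,F02}, in the space of all polynomial features of degree at most $E$.

\begin{lem}
\label{lem:iso}
Let $E\ge2k$, and let $\pi$ be a light distribution on a finite generic set $\Theta$.
\begin{enumerate}
\item[(i)] $V_E$ has a basis $\phi=(\phi_1,\dots,\phi_M)$ for which the unit vectors $u(\theta):=\phi(\theta)/\|\phi(\theta)\|$ satisfy
$\EE_{\pi}[u u^\top]=I/M$.
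\item[(ii)] Call $\theta,\theta'\in\RR^k$ \textbf{near} if $\ip{u(\theta)}{u(\theta')}\ge1/\sqrt2$. There is a family $\cG$ of $O(k\log E)$ members of $V_E$, with no zeros on $\Theta$, such that any two points in the same sign cell of $\cG$ are near.
\end{enumerate}
\end{lem}

We take $E$ much larger than $D$. The features of a hypersurface of degree $D$ then span only a small fraction of the $M$ dimensions. By isotropy, little of $\pi$ can be near that span.

\begin{lem}
\label{lem:zeros}
In the situation of Lemma \ref{lem:iso}, let $f$ be a nonzero polynomial of degree at most $\Delta\le E$. The points that are near some zero of $f$ have $\pi$-mass at most $2k\Delta/E$.
\end{lem}

This controls all zeros of $f$ at once, including those outside the support of $\pi$, which is what a guarantee of no errors requires. The minimax theorem then converts our responses to individual distributions into one family that works everywhere (Lemma \ref{lem:everywhere}).

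We note two consequences. The first applies the construction one layer at a time.

\begin{cor}
\label{cor:relu}
Consider a ReLU network with $W$ parameters, at most $W$ units and $L$ layers, which labels examples by the sign of its output. On every dataset, $O(WL\log(W/\alpha))$ bits suffice for zero error at abstain rate $\alpha\in(0,\frac12]$.
\end{cor}

A shattered dataset of size $d$ requires $(1-\alpha)d$ bits, and such networks can have VC dimension $\Omega(WL\log(W/L))$ \cite{BHLM19}. So the corollary is optimal for constant $\alpha$ and $L\le W^{0.99}$. The second consequence removes the restriction to finite datasets.

\begin{cor}
\label{cor:dist}
Consider a model with $k$ parameters and degree $D$ on a probability space of examples, with measurable labels. There are $N(k,D,\alpha,0)$ classifiers, each abstaining with probability at most $\alpha$, such that for every $\theta$ one of them errs with probability zero.
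\end{cor}

\section{Predicting with Low-Degree Questions}
\label{sec:questions}

The memo of Section \ref{sec:bits} names a connected component, which can be much more complicated than the polynomials that bound it. We now restrict the classifier to questions of the form ``what is the sign of $p(\theta)$?'', where $p$ is a polynomial of low degree. For this we need a version of Theorem \ref{thm:components} for whole sign cells.

\begin{thm}
\label{thm:cells}
Let $f_1,\dots,f_n$ be nonzero polynomials of degree at most $D$ on $\RR^k$, let $\alpha\in(0,\frac12]$, and write $\Lambda=\log(kD/\alpha)$. There is a family of $O(k^2\Lambda^2/\alpha)$ nonzero polynomials of degree $O(k^4D\Lambda^3/\alpha^2)$ such that, on each of its sign cells, at most $\alpha n$ of the $f_j$ take both positive and negative values.
\end{thm}

\subsection{Doing Without Connectivity}

A sign cell can be disconnected, so a polynomial can change sign on it without vanishing there. Lemma \ref{lem:zeros} does not exclude this. Our substitute applies to a ratio of polynomials, at points where the size of the ratio is known within a factor of two.

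\begin{lem}
\label{lem:ratio}
In the situation of Lemma \ref{lem:iso}, let $a,b$ be polynomials of degree at most $\Delta\le E$, let $F=a/b$ wherever $b\neq0$, and let $c>0$. Let $Z$ be the set of $\theta\in\Theta$ such that $c\le F(\theta)\le2c$ and $F(\theta')<0$ for some $\theta'$ near $\theta$. Then $\pi(Z)\le16k\Delta/E$.
\end{lem}

The values of the $f_j$ may range over arbitrarily many scales, so the lemma cannot be applied to them directly. But polynomials in only $k$ variables satisfy many algebraic relations, and in any relation the two largest terms have comparable size. A relation among random products of the $f_j$ supplies ratios of controlled size whose signs depend on many of the $f_j$. This shows that few of them can change sign on their own.

\begin{lem}
\label{lem:single}
Let $f_1,\dots,f_t$ have degree at most $D$, and let $s=\lceil5k\log(2ktD)\rceil$. In the situation of Lemma \ref{lem:iso}, suppose $E\ge kst^2D$ and no $f_j$ has a zero on $\Theta$. For $\theta\in\Theta$, let $J(\theta)$ be the set of $j$ for which some $\theta'$ near $\theta$ satisfies
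\[
f_j(\theta)f_j(\theta')<0\qquad\text{and}\qquad f_i(\theta)f_i(\theta')>0\ \text{ for all } i\ne j .
\]
Then $\EE_\pi|J(\theta)|\le2^{14}s$.
\end{lem}

Theorem \ref{thm:cells} follows by adding a random sample of the $f_j$ to $\cG$ and using a leave-one-out argument.

\subsection{The Decision Tree}

Applying Theorem \ref{thm:cells} repeatedly lowers the abstain rate geometrically, without raising the degree of the questions.

\begin{thm}
\label{thm:tree}
There are deterministic decision trees, all of whose tests are signs of polynomials in $\theta\in\RR^k$ of degree at most $(2kD)^{C}$, that do the following.
\begin{enumerate}
\item[(i)] Given any $n$ polynomials of degree at most $D$, a tree of depth $O(k\log(2nD))$ determines the signs of all of them at every $\theta$.
\item[(ii)] Given a dataset and a model with $k$ parameters and degree $D$, a single tree has this property for all $\alpha\in(0,\frac12]$: after $O(k\log(kD/\alpha))$ tests, the answers determine the labels of all but $\alpha n$ examples.
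\end{enumerate}
\end{thm}

Part (i) is the point location problem for algebraic hypersurfaces. Its depth is optimal up to a constant whenever $n\ge\max(k^2,D)$, since $n$ hyperplanes can already have $(n/k)^k$ sign cells. For exponentially many polynomials of degree polynomial in $k$, both the depth and the degree are polynomial in $k$. The earlier constructions we know of make one or the other exponential.

\section{The Pareto Frontier with Specialists}
\label{sec:spec}

We can also exchange the roles of examples and parameters. Suppose each example is a vector $x_j\in\RR^d$, for instance the outputs of $d$ real-valued predictors. A partition of the dataset into groups defines an ensemble of specialists, each predicting $+1$ on one group and abstaining elsewhere. Knowing their error rates amounts to knowing the mean label of each group.

In the game of \cite{B16}, the classifier chooses predictions $g_j\in[-1,1]$, and probabilities of predicting $p_j\in[0,1]$ that average at least $1-\alpha$. An adversary then chooses labels $z\in[-1,1]^n$ consistent with the known error rates. The loss is $\frac1{2n}\sum_jp_j(1-z_jg_j)$, and its minimax value $V(\alpha)$ traces the Pareto frontier.

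A \emph{rule of degree $D$} is a map $\RR^d\to\{-1,+1,\bot\}$ determined by the signs of polynomials whose degrees sum to at most $D$.

\begin{thm}
\label{thm:spec}
For every $D$ and $\delta\in(0,\frac12]$, any dataset in $\RR^d$ can be partitioned into at most
$\big(C\frac{dD}{\delta}\log\frac{dD}{\delta}\big)^d$ groups, without looking at labels, so that the following holds for every labeling. If some rule of degree $D$ has abstain rate $\alpha\le1-\delta$ and error rate $\epsilon$, then the game in which the group means are known exactly has $V(\alpha+\delta)\le\epsilon$.
\end{thm}

The slack $\delta$ is paid entirely in abstentions. In particular, if some rule of degree $D$ labels the whole dataset correctly, the frontier reaches zero error by abstain rate $\delta$.

\section{Related Work and Discussion}
\label{sec:disc}

\subsection{Related Work}

Prediction without errors goes back to Rivest and Sloan \cite{RS88}, and was developed by El-Yaniv and Wiener \cite{EYW10}. Jiang \cite{J26} recently determined the minimax risk when the classifier learns from labeled examples and errors have a high but finite cost.

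Every separable VC class has finite bracketing numbers under each fixed distribution \cite{AN12}. Bounds that hold uniformly over distributions need more structure. Braverman, Kol, Moran and Saxena \cite{BKMS21} obtained $(k/\alpha)^{O(k)}$ for halfspaces. Linearization carries such bounds to polynomial classes \cite{HRS20,DGM22}, with the number of monomials in the exponent. The same dependence appears in the homogeneous pair theorem of Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir \cite{APPRS05}.

For fixed $k$, decompositions like ours are well established. The stratification of \cite{CEGS91} uses polynomials of degree doubly exponential in $k$. The closest precedents for Theorems \ref{thm:components} and \ref{thm:spec} are the polynomial partitioning theorems of Guth \cite{G15} and of Guth and Katz \cite{GK15}, and their refinement by Tidor and Yu \cite{TY24}. They give the exponent $k$ without our logarithmic factors, but with constants that depend on $k$. The standard proof weighs the dimension of $V_E$, about $E^k/k!$, against a B\'ezout number, about $DE^{k-1}$. It says nothing until $E$ is of order $k!\,D$, which leads to order $k^2\log k$ bits. Lemma \ref{lem:zeros} compares a dimension with a dimension, so the factorials cancel.

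For point location among hyperplanes, Hopkins, Kane, Lovett and Mahajan \cite{HKLM20} give randomized linear decision trees of depth nearly linear in the dimension. After linearization, that dimension is $\binom{k+D}{k}$. Grigoriev \cite{Gr00} attains depth $O(k\log(nD))$ for polynomials, with tests that multiply up to $n$ of them together. Koiran \cite{K00} discusses the role of this cost in algebraic complexity. We use Grigoriev's halving argument, but only on families of size $(2kD)^{O(1)}$.

\subsection{Novelty and Limitations}

Several ingredients are borrowed. Lemma \ref{lem:iso}(i) is due to Barthe and Forster \cite{Ba98,F02}; for spaces of polynomials it is known in complex geometry as a balanced embedding \cite{BLY94}. Kane, Lovett and Moran \cite{KLM18} brought isotropic position to point location, in the original linear space. Lemma \ref{lem:ratio} rests on a form of the Christoffel--Darboux identity \cite{S08}. The random products in Lemma \ref{lem:single} were suggested by the generic projections of Bieri and Groves \cite{BG84}, and our leave-one-out step follows \cite{KLMZ17}. What we believe is new is the use of isotropy at a degree well above $D$ to bound crossings, and the resulting Lemmas \ref{lem:zeros}, \ref{lem:ratio} and \ref{lem:single}.

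Our results concern information and degree, and we do not give polynomial-time algorithms. The tests in Theorem \ref{thm:tree} may have exponentially many monomials, and we do not know whether they can be given small circuits. We also do not know whether tests of degree $O(D)$ suffice. Finally, the bounds of Theorem \ref{thm:frontier} differ by a factor of order $k^2\log^2(kD/\beta)$ in the base, which we have not determined.

\begin{thebibliography}{APPRS05}
\small
\bibitem[AHW87]{AHW87} N. Alon, D. Haussler and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik--Chervonenkis dimension. \emph{SoCG}, 1987.
\bibitem[AN12]{AN12} T. Adams and A. Nobel. Uniform approximation of Vapnik--Chervonenkis classes. \emph{Bernoulli}, 2012.
\bibitem[APPRS05]{APPRS05} N. Alon, J. Pach, R. Pinchasi, R. Radoi\v{c}i\'c and M. Sharir. Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A}, 2005.
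\bibitem[Bal16]{B16} A. Balsubramani. Learning to abstain from binary prediction. arXiv:1602.08151, 2016.
\bibitem[Bar98]{Ba98} F. Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 1998.
\bibitem[BEHW89]{BEHW89} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem[BG84]{BG84} R. Bieri and J. Groves. The geometry of the set of characters induced by valuations. \emph{J. Reine Angew. Math.}, 1984.
\bibitem[BHLM19]{BHLM19} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem[BKMS21]{BKMS21} M. Braverman, G. Kol, S. Moran and R. Saxena. Near optimal distributed learning of halfspaces with two parties. \emph{COLT}, 2021.
\bibitem[BLY94]{BLY94} J.-P. Bourguignon, P. Li and S.-T. Yau. Upper bound for the first eigenvalue of algebraic submanifolds. \emph{Comment. Math. Helv.}, 1994.
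\bibitem[CEGS91]{CEGS91} B. Chazelle, H. Edelsbrunner, L. Guibas and M. Sharir. A singly exponential stratification scheme for real semi-algebraic varieties and its applications. \emph{Theoret. Comput. Sci.}, 1991.
\bibitem[Cho70]{C70} C. K. Chow. On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 1970.
\bibitem[DGM22]{DGM22} K. Dutta, A. Ghosh and S. Moran. Uniform brackets, containers, and combinatorial Macbeath regions. \emph{ITCS}, 2022.
\bibitem[EYW10]{EYW10} R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. \emph{JMLR}, 2010.
\bibitem[For02]{F02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem[GJ95]{GJ95} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
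\bibitem[GK15]{GK15} L. Guth and N. Katz. On the Erd\H{o}s distinct distances problem in the plane. \emph{Ann. of Math.}, 2015.
\bibitem[Gri00]{Gr00} D. Grigoriev. Topological complexity of the range searching. \emph{J. Complexity}, 2000.
\bibitem[Gut15]{G15} L. Guth. Polynomial partitioning for a set of varieties. \emph{Math. Proc. Cambridge Philos. Soc.}, 2015.
\bibitem[HKLM20]{HKLM20} M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. arXiv:2004.11380, 2020.
\bibitem[HRS20]{HRS20} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis of online and differentially private learning. \emph{NeurIPS}, 2020.
\bibitem[Jia26]{J26} Y. Jiang. Answer or abstain: the sample cost of a confidence threshold. arXiv:2611.40653, 2026.
\bibitem[KLM18]{KLM18} D. Kane, S. Lovett and S. Moran. Generalized comparison trees for point-location problems. \emph{ICALP}, 2018.
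\bibitem[KLMZ17]{KLMZ17} D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem[Koi00]{K00} P. Koiran. Circuits versus trees in algebraic complexity. \emph{STACS}, 2000.
\bibitem[RS88]{RS88} R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. \emph{AAAI}, 1988.
\bibitem[Sim08]{S08} B. Simon. The Christoffel--Darboux kernel. \emph{Proc. Sympos. Pure Math.} 79, 2008.
\bibitem[TY24]{TY24} J. Tidor and H.-H. H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Tur\'an, and Zarankiewicz results. Preprint, 2024.
\bibitem[War68]{W68} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 1968.
\end{thebibliography}

\appendix

\section{Proofs and Ancillary Results}
\label{sec:proofs}

\subsection{Proofs of the Main Results}

These proofs use the four ancillary lemmas of Appendix \ref{sec:anc}, and one dimension count. For integers $0\le\Delta\le E$,
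\[
\frac{\dim V_{E-\Delta}}{M}=\prod_{i=1}^k\left(1-\frac{\Delta}{E+i}\right)\ge1-\frac{k\Delta}{E}.
\]
Multiplication by a nonzero polynomial is injective. So for every nonzero $f$ of degree at most $\Delta$,
\begin{equation}
\label{eq:codim}
f\cdot V_{E-\Delta}\ \text{ has codimension at most }\ \frac{k\Delta}{E}\,M\ \text{ in } V_E .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
(i) We include the standard argument. Let $\psi(\theta)\in\RR^M$ be the vector of monomials, which is never zero. By genericity, a proper nonzero subspace $L$ contains $\psi(\theta)$ for at most $\dim L$ points of $\Theta$. As $\pi$ is light, these points have mass less than $\dim L/M$.

We minimize $\Psi(A)=\EE_\pi\ln\|A\psi(\theta)\|$ over matrices with $\det A=1$. To see that the minimum is attained, take a sequence of such matrices with norms tending to infinity, and write $\sigma_1\ge\dots\ge\sigma_M$ for their singular values. Pass to a subsequence whose right singular vectors converge to $e_1,\dots,e_M$. Let $i(\theta)$ be the first index with $\ip{\psi(\theta)}{e_i}\ne0$. Along the subsequence, $\ln\|A\psi(\theta)\|-\ln\sigma_{i(\theta)}$ is bounded below. Since $\sum_i\ln\sigma_i=0$, summation by parts gives
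\[
\EE_\pi\ln\sigma_{i(\theta)}=\sum_{i<M}\left(\pi\{i(\theta)\le i\}-\frac iM\right)\ln\frac{\sigma_i}{\sigma_{i+1}} .
\]
Every coefficient is positive, because $i(\theta)>i$ confines $\psi(\theta)$ to a subspace of dimension $M-i$. Also $\sigma_1/\sigma_M\to\infty$. So $\Psi\to\infty$ along the subsequence, and a minimizer $A$ exists.

Set $\phi=A\psi$. For each symmetric $X$ of trace zero, the derivative of $\Psi(e^{\tau X}A)$ at $\tau=0$ is $\EE_\pi[u^\top Xu]$, and must vanish. So $\EE_\pi[uu^\top]$ is a multiple of the identity, and its trace is one.

(ii) Let $\xi$ be a standard Gaussian vector in $\RR^M$. If $\theta,\theta'$ are not near, the angle between $u(\theta)$ and $u(\theta')$ exceeds $45^\circ$. The polynomial $\ip{\xi}{\phi(\cdot)}$ then has opposite signs at $\theta$ and $\theta'$ with probability at least $1/4$. Regard these events, over all such pairs, as sets of vectors $\xi$. By Lemma \ref{lem:warren}, they cut out at most $(8eEm)^{2k}$ subsets of any $m$ vectors. By Lemma \ref{lem:net}, $O(k\log E)$ independent draws separate every pair that is not near, with probability at least $1/2$. Almost surely none of the resulting polynomials has a zero on $\Theta$.
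\end{proof}

From now on, we identify each $p\in V_E$ with its coefficient vector in the basis $\phi$. Then $p(\theta)=\ip{p}{\phi(\theta)}$, and isotropy says that
\begin{equation}
\label{eq:inner}
\ip{p}{q}=M\,\EE_\pi\left[\frac{p(\theta)\,q(\theta)}{\|\phi(\theta)\|^2}\right]\qquad\text{for all }p,q\in V_E .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
Let $L$ be the orthogonal complement of $fV_{E-\Delta}$, and let $P$ be the orthogonal projection onto $L$. If $f(\theta')=0$, then $u(\theta')\in L$. So every $\theta$ near such a $\theta'$ has $\|Pu(\theta)\|^2\ge1/2$. By isotropy and \eqref{eq:codim}, $\EE_\pi\|Pu\|^2=\dim L/M\le k\Delta/E$. Markov's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:components}]
Let $E=\lceil4kD/\alpha\rceil$. Given a light $\pi$, take $\cG$ from Lemma \ref{lem:iso}. If $f_j$ vanishes somewhere in the component of $\cG$ containing $\theta$, then $\theta$ is near a zero of $f_j$. By Lemma \ref{lem:zeros}, this has $\pi$-probability at most $\alpha/2$ for each $j$. Average over $j$ and apply Markov's inequality. With $\pi$-probability at least $1/2$, the component of $\theta$ meets at most $\alpha n$ of the zero sets. Lemma \ref{lem:everywhere}, in sense (a) and with $t=O(k\log E)$, finishes the proof.
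\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frontier}]
\emph{Upper bound.} It suffices to treat $\epsilon=0$. In general, we use an error-free list with abstain rate $\max(\alpha,\epsilon)\ge\beta/2$, and replace every $\bot$ by $+1$ if $\epsilon>\alpha$. We prove a slightly stronger statement.
\begin{quote}
$(*)$ $\RR^k$ can be partitioned into at most $(Ck^2\frac D\alpha\log^2\frac{kD}{\alpha})^k$ classes so that on each class, for all but $\alpha n$ examples, every polynomial of the example has constant sign.
\end{quote}
Each class then gives one classifier, which abstains on the exceptional examples and predicts the common label on the others.

The model's polynomials realize finitely many sign vectors. Choose one representative point for each. Let $\eta>0$ be smaller than every nonzero absolute value of these polynomials at the representatives. At a representative, $g-\eta$ and $g+\eta$ are then nonzero for each polynomial $g$ of the model, and their signs determine the sign of $g$.

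Let $f_j=\prod_g(g-\eta)(g+\eta)$, where $g$ runs over the polynomials of example $j$. This is nonzero and has degree at most $2D$. Apply Theorem \ref{thm:components} to the $f_j$. Move each representative into a component, by so little that no $g\pm\eta$ changes sign. Classify each $\theta$ by the component containing the moved representative of its sign vector.

If $f_j$ has no zero in a component, each of its factors has constant sign there, by connectedness. So the polynomials of example $j$ have constant signs on the corresponding class. Finally, apply Lemma \ref{lem:warren} with $E=O(kD/\alpha)$ and $m=O(k^2\log^2(kD/\alpha))$ to count the components. This proves $(*)$.

\emph{Lower bound.} A random example consists of $D$ independent pairs $(i_l,c_l)$, uniform on $[k]\times[0,2]$. Its label is $+1$ if $\prod_l(\theta_{i_l}-c_l)>0$, and $-1$ otherwise. For $\theta,\theta'\in[0,1]^k$, put $\rho=\|\theta-\theta'\|_1/k$. Each factor differs in sign with probability $\rho/2$, so the labels differ with probability
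\[
\tfrac12\left(1-(1-\rho)^D\right)\ge\tfrac12\left(1-e^{-\rho D}\right).
\]
The disagreement sets have finite VC dimension, by Lemma \ref{lem:warren}. By uniform convergence, some finite dataset reproduces all these probabilities within $\beta$.

If one classifier serves both $\theta$ and $\theta'$, their labels differ on at most $(\alpha+2\epsilon)n\le2\beta n$ examples. Then $1-e^{-\rho D}\le6\beta\le1/2$, so $\rho\le12\beta/D$. The points of $[0,1]^k$ served by one classifier thus lie in an $\ell_1$ ball of radius $12\beta k/D$. Its volume is $(24\beta k/D)^k/k!\le(24e\beta/D)^k$, and $24e<66$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
We refine a partition of $\RR^W$ in $L$ steps. After step $\ell$, each class has at most $\ell\alpha n/L$ exceptional examples. For every other example, the inputs to all units in the first $\ell$ layers have constant signs on the class.

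Fix a class and an example that is not exceptional. The inputs to the units of layer $\ell+1$ agree on the class with fixed polynomials in $\theta$ of degree at most $\ell+1$. Their degrees sum to at most $WL\le W^2$. Apply $(*)$ to these polynomials with abstain rate $\alpha/L$, and intersect the resulting partition with the class. This splits the class into $2^{O(W\log(W/\alpha))}$ parts and completes step $\ell+1$. After $L$ steps, the output has constant sign on each class for all but $\alpha n$ examples.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dist}]
Write $N=N(k,D,\alpha,0)$. Call a countable set of parameters \emph{good} if the examples on which its members do not all agree have probability at most $\alpha$.

Any finite set of parameters can be partitioned into $N$ good sets. Indeed, it induces finitely many label patterns on examples, and their probabilities are limits of frequencies in finite datasets with repetitions. Each such dataset gives a partition, and one partition occurs infinitely often.

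By compactness of $[N]^{\RR^k}$, we can therefore color $\RR^k$ with $N$ colors so that every finite set of one color is good. Every countable set of one color is then good as well. For each color in use, pick a nonempty countable set whose disagreement region has the largest possible probability; the supremum is attained by a countable union. Abstain on this region, and predict the common label elsewhere. By maximality, any $\theta$ of that color contradicts these predictions with probability zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Assume $\pi(Z)>0$, so that $b$ is nonzero. Let $U=bV_{E-\Delta}$, and define $T:U\to V_E$ by $T(bg)=ag$. By \eqref{eq:inner}, $\ip{ag}{bh}=\ip{bg}{ah}$. So $\ip{Tp}{q}=\ip{p}{Tq}$ for all $p,q\in U$.

We extend $T$ to a symmetric matrix. Let $P$ be the orthogonal projection onto $U$, and let $X=TP$. Then $PX=X^\top P$. So $S:=X+X^\top-X^\top P$ is symmetric, and $SP=X$.

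For any $\theta$ with $b(\theta)\ne0$, define $r(\theta)=Su(\theta)-F(\theta)u(\theta)$. For $p=bg\in U$,
\[
\ip{r(\theta)}{p}=\frac{a(\theta)g(\theta)-F(\theta)b(\theta)g(\theta)}{\|\phi(\theta)\|}=0 .
\]
Thus $r(\theta)\in U^\perp$. Since $S$ is symmetric, any two such points $\theta',\vartheta$ satisfy
\begin{equation}
\label{eq:cd}
\big(F(\vartheta)-F(\theta')\big)\ip{u(\theta')}{u(\vartheta)}=\ip{r(\theta')}{u(\vartheta)}-\ip{u(\theta')}{r(\vartheta)} .
\end{equation}
As a kernel in $(\theta',\vartheta)$, each term on the right has rank at most $\dim U^\perp$.

For each $\theta\in Z$, fix a point $\theta'$ near it with $F(\theta')<0$. Define a matrix indexed by $Z\times Z$:
\[
H_{\theta\vartheta}=\sqrt{\pi(\theta)\pi(\vartheta)}\;\ip{u(\theta')}{u(\vartheta)}\;\frac{F(\vartheta)-F(\theta')}{c-F(\theta')} .
\]
It is obtained from \eqref{eq:cd} by scaling rows and columns, so $\rank H\le2k\Delta M/E$ by \eqref{eq:codim}. The fraction always lies in $[1,2]$. Nearness and isotropy therefore give
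\[
\tr H\ge\frac{\pi(Z)}{\sqrt2},\qquad
\|H\|_F^2\le4\sum_{\theta\in Z}\pi(\theta)\,\EE_{\vartheta\sim\pi}\ip{u(\theta')}{u(\vartheta)}^2=\frac{4\pi(Z)}{M},
\]
where $\|\cdot\|_F$ is the Frobenius norm. Every square matrix satisfies $(\tr H)^2\le\rank(H)\|H\|_F^2$. Hence $\pi(Z)^2/2\le8k\Delta\,\pi(Z)/E$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:single}]
\emph{Random ratios.} Let $\Delta=stD$. Choose independent uniformly random subsets $A_1,\dots,A_s$ of $[t]$. For $S\subseteq[s]$, define
\[
g_S=\prod_{l\in S}\ \prod_{j\in A_l}f_j\ \in V_\Delta .
\]
Our choice of $s$ gives $\Delta+1\le(2ktD)^4$, so $\dim V_\Delta\le(\Delta+1)^k<2^s$. Hence there is a polynomial identity $\sum_Sc_Sg_S=0$ with real coefficients not all zero. Fix one for each outcome of the sets $A_l$.

Call $S$ \emph{$j$-odd} if an odd number of $l\in S$ have $j\in A_l$, and \emph{$j$-even} otherwise. With independent standard Gaussians $\xi_S$, define
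\[
a_j=\sum_{S\ j\text{-odd}}\xi_Sc_Sg_S,\qquad b_j=\sum_{S\ j\text{-even}}\xi_Sc_Sg_S,\qquad F_j=a_j/b_j .
\]
Let $Z_j$ be the set of $\theta\in\Theta$ such that $2^{-2s-3}\le|F_j(\theta)|\le2^{2s+3}$ and $F_j(\theta)F_j(\theta')<0$ for some $\theta'$ near $\theta$. Apply Lemma \ref{lem:ratio} to $\pm F_j$, on each of $4s+6$ dyadic intervals. Since $k\Delta/E\le1/t$, every outcome of the random choices satisfies
\begin{equation}
\label{eq:zsum}
\sum_{j=1}^t\pi(Z_j)\le t\cdot(8s+12)\cdot\frac{16}{t}\le320s .
\end{equation}

\emph{A point with large $J(\theta)$ lies in many $Z_j$.} Fix $\theta\in\Theta$ such that $J:=J(\theta)$ has at least $8(s+1)$ elements. The set $J$ does not depend on our random choices. For each nonempty $R\subseteq[s]$, the number of $j\in J$ for which $R$ is $j$-odd is binomial with parameters $|J|$ and $1/2$. By Hoeffding's inequality and a union bound, this number is at least $|J|/4$ for all nonempty $R$, except with probability $2^se^{-|J|/8}\le1/2$. Fix sets $A_l$ for which this holds.

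No $g_S(\theta)$ is zero. Let $S_1$ and $S_2$ index the largest and second largest of the numbers $|c_Sg_S(\theta)|$. The identity forces the second to be at least $2^{-s}$ times the first, which is positive. Take $R$ to be the symmetric difference of $S_1$ and $S_2$. We find at least $|J|/4$ indices $j\in J$ for which exactly one of $S_1,S_2$ is $j$-odd.

Fix such a $j$. The variables $a_j(\theta)$ and $b_j(\theta)$ are independent centered Gaussians. Their standard deviations both lie between $2^{-s}$ and $2^{s/2}$ times $|c_{S_1}g_{S_1}(\theta)|$. So $F_j(\theta)$ is a standard Cauchy variable times a number in $[2^{-2s},2^{2s}]$. A standard Cauchy variable has absolute value in $[1/8,8]$ with probability more than $3/4$. The size condition in $Z_j$ therefore holds with probability at least $3/4$.

Now let $\theta'$ witness that $j\in J$. The product $g_S(\theta)g_S(\theta')$ is negative when $S$ is $j$-odd, and positive when $S$ is $j$-even. So $a_j(\theta),a_j(\theta')$ are negatively correlated, and $b_j(\theta),b_j(\theta')$ are positively correlated. The two Gaussian pairs are independent, and hence
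\[
\EE\sgn\big(F_j(\theta)F_j(\theta')\big)=\EE\sgn\big(a_j(\theta)a_j(\theta')\big)\cdot\EE\sgn\big(b_j(\theta)b_j(\theta')\big)\le0 .
\]
The sign condition in $Z_j$ thus holds with probability at least $1/2$. Both conditions hold with probability at least $1/4$.

Altogether, the expected number of sets $Z_j$ containing $\theta$ is at least $\frac12\cdot\frac{|J|}4\cdot\frac14=|J|/32$. Averaging over $\pi$ and using \eqref{eq:zsum},
\[
\EE_\pi|J(\theta)|\le8(s+1)+32\cdot320s\le2^{14}s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cells}]
Choose $t=O(k\Lambda/\alpha)$ large enough that $s=\lceil5k\log(2ktD)\rceil=O(k\Lambda)$ satisfies $2^{14}s/t\le\alpha/2$. Let $E=kst^2D=O(k^4D\Lambda^3/\alpha^2)$. Let $\pi$ be light on a finite generic set containing no zero of any $f_j$, and take $\cG$ from Lemma \ref{lem:iso}.

Draw $h_1,\dots,h_t$ independently and uniformly from $f_1,\dots,f_n$. Define $J(\theta)$ for these $t$ polynomials as in Lemma \ref{lem:single}, and put $\cP=\cG\cup\{h_1,\dots,h_{t-1}\}$. Every point in the sign cell of $\cP$ containing $\theta$ is near $\theta$, and gives $h_1,\dots,h_{t-1}$ the same signs as $\theta$ does. So if $h_t$ takes both signs on this cell, then $t\in J(\theta)$.

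Nearness does not depend on the draws. By exchangeability and Lemma \ref{lem:single}, the probability over $\theta\sim\pi$ and the draws that $t\in J(\theta)$ is at most $2^{14}s/t\le\alpha/2$. Fix $h_1,\dots,h_{t-1}$ for which the conditional probability is at most $\alpha/2$. By Markov's inequality, with $\pi$-probability at least $1/2$, at most $\alpha n$ of the $f_j$ take both signs on the cell of $\theta$. The family $\cP$ has $O(k\Lambda/\alpha)$ members, so Lemma \ref{lem:everywhere} in sense (b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
(i) If $n<k$, test each polynomial directly. Otherwise, call the polynomials $g_1,\dots,g_n$. Introduce a new variable $y$, and consider the $2n$ nonzero polynomials $g_j\pm y$ on $\RR^{k+1}$. For each nonempty subcollection $U$ of them, fix a family $\cP_U$ from Theorem \ref{thm:cells} with $\alpha=1/(2kD)$. The size of $\cP_U$ and the degrees of its members are $(2kD)^{O(1)}$.

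Choose $v\in\RR^{k+1}$ at which the top-degree homogeneous part of every $g_j\pm y$, and of every member of every $\cP_U$, is nonzero. For an input $\theta$, consider the curve
\[
\gamma(\tau)=(\theta,\tau)+\tau^2v .
\]
If $p$ is any of the polynomials just listed, then $p(\gamma(\tau))$ is a nonzero polynomial in $\tau$, whatever $\theta$ is. It therefore has a constant nonzero sign for all small $\tau>0$, which we call the \emph{limit sign} of $p$. Since $(g_j\pm y)(\gamma(\tau))=g_j(\theta)\pm\tau+O(\tau^2)$ as $\tau\to0$, the limit signs of $g_j+y$ and $g_j-y$ determine the sign of $g_j(\theta)$.

The tree works in rounds. Let $U$ consist of those $g_j\pm y$ whose limit signs are still unknown. For $p\in\cP_U$, the coefficients of $p(\gamma(\tau))$ are polynomials in $\theta$. Over all $p\in\cP_U$, their number and degrees are $(2kD)^{O(1)}$. Lemma \ref{lem:search} finds all their signs, using $O(k\log(2kD))$ tests of degree $(2kD)^{O(1)}$.

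The lowest nonzero coefficient gives the limit sign of $p$. So we learn the sign cell of $\cP_U$ that contains $\gamma(\tau)$ for small $\tau>0$. This reveals the limit sign of each member of $U$ that does not take both signs on the cell. Hence $|U|$ falls by a factor of at least $2kD$. After at most $1+\log(2n)/\log(2kD)$ rounds, $U$ is empty. The depth is $O(k\log(2n)+k\log(2kD))$, which is $O(k\log(2nD))$ because $n\ge k$.

(ii) Run these rounds on the model's nonconstant polynomials, of which there are at most $nD$. After $\lceil\log(2D/\alpha)/\log(2kD)\rceil$ rounds, at most $\alpha n$ limit signs are unknown, so at most $\alpha n$ labels are unknown. These rounds use $O(k\log(kD/\alpha))$ tests.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spec}]
Work in dimension $k=d$, with $E=\lceil4dD/\delta\rceil$. If $n\le M$, use singleton groups; there are at most $M\le(E+1)^d$ of them. So assume $n>M$.

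Rules of degree $D$ have finitely many restrictions to the dataset. Choose one rule for each restriction. Let $\eta>0$ be smaller than every nonzero absolute value of their polynomials on the dataset. Move the examples to distinct points forming a generic set, by so little that no $g\pm\eta$ changes sign, for any polynomial $g$ of a chosen rule. The uniform distribution on the moved examples is light. Take $\cG$ from Lemma \ref{lem:iso}, and group the examples by the components of $\cG$. Lemma \ref{lem:warren} bounds the number of groups by $(CE\log E)^d$.

Fix a chosen rule, and apply Lemma \ref{lem:zeros} to $f=\prod_g(g-\eta)(g+\eta)$, which has degree at most $2D$. The components containing a zero of $f$ hold at most $\delta n$ examples in total. On each remaining group, every $g\pm\eta$ has constant sign, so the rule is constant on the original examples of that group.

Let the classifier follow the rule on these remaining groups, and abstain elsewhere. Its abstain rate is at most $\alpha+\delta$, and its error rate on the true labels is at most $\epsilon$. It is constant on each group, so its loss depends on $z$ only through the group means. The adversary therefore cannot make the loss exceed $\epsilon$.
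\end{proof}

\subsection{Ancillary Results}
\label{sec:anc}

\begin{lem}[\cite{W68,GJ95}]
\label{lem:warren}
A family of $m\ge k$ nonzero polynomials of degree at most $E$ on $\RR^k$, where $E\ge1$, has at most $(4eEm/k)^k$ components. It realizes at most $(8eEm/k)^k$ sign vectors in $\{-,0,+\}^m$.
\end{lem}

Padding the family with constants shows that both numbers are at most $(8eEm)^k$ for every $m\ge1$.

\begin{lem}[\cite{BEHW89}]
\label{lem:net}
Consider a family of events, each of probability at least $1/4$, that cuts out at most $\Pi(m)$ subsets of any $m$ points. For $r\ge32$, a sample of $r$ independent points meets every event, except with probability at most $2\,\Pi(2r)\,2^{-r/8}$. In particular, if $\Pi(m)\le(Am)^{2k}$ with $A\ge2$, then some $r=O(k\log(kA))$ succeeds with probability at least $1/2$.
\end{lem}

We use this only for finite or semi-algebraic families, which satisfy its usual measurability conditions.

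The next lemma passes from distributions to all points. Fix nonzero polynomials $f_1,\dots,f_n$ and a number $\alpha$. Say that a family \emph{settles} $\theta$ if none of its members vanishes at $\theta$ and
\begin{enumerate}
\item[(a)] at most $\alpha n$ of the $f_j$ have a zero in the component containing $\theta$; or
\item[(b)] at most $\alpha n$ of the $f_j$ take both signs on the sign cell containing $\theta$.
\end{enumerate}
One of the two senses is fixed throughout the lemma.

\begin{lem}
\label{lem:everywhere}
Let $E\ge2k$. Suppose that for every finite generic $\Theta$ containing no zero of any $f_j$, and every light $\pi$ on $\Theta$, some family of at most $t$ members of $V_E$, with no zeros on $\Theta$, settles a set of $\pi$-mass at least $1/2$. Then some family of $O(tk\log(tE))$ nonzero members of $V_E$ settles every point at which none of its members vanishes.
\end{lem}

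\begin{proof}
Take a dense generic sequence of distinct points in $\RR^k$ that avoids the zeros of the $f_j$. Independent Gaussian points have these properties almost surely. For $m>M$, let $\Theta_m$ consist of the first $m$ points.

Consider the game in which one player picks a light $\pi$ on $\Theta_m$, and the other picks a family of at most $t$ members of $V_E$ with no zeros on $\Theta_m$. The payoff is the settled mass. Light distributions form a polytope, and only finitely many subsets of $\Theta_m$ can be settled. By the minimax theorem, some finitely supported distribution over families has expected payoff at least $1/2$ against every light $\pi$. The uniform distribution on any $M+1$ points is light. So all but at most $M$ points of $\Theta_m$ are settled with probability at least $1/2$.

Given $r$ of these families, which of them settle a point of $\Theta_m$ depends only on the point's component in the union of the families. There are at most $(8eEtr)^k$ such components. By Lemma \ref{lem:net}, some $r=O(k\log(tE))$ families between them settle all but $M$ points of $\Theta_m$, where $r$ does not depend on $m$. Their union $\cP_m$ also settles these points, because adding polynomials only shrinks components and sign cells.

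Pad each $\cP_m$ with constants to a list of exactly $rt$ polynomials, and scale each member to unit norm in the monomial basis. Along a subsequence, the lists converge to a list $\cP$ of nonzero polynomials. Let $K$ be a component of $\cP$. It is open, so it contains $M+1$ points of our sequence. One of them, $\theta$, is settled by $\cP_m$ for infinitely many $m$ in the subsequence.

In sense (a), suppose $f_j$ has a zero in $K$. Join that zero to $\theta$ by a path in $K$. The path is compact, so for large $m$ it avoids the zeros of $\cP_m$. Then $f_j$ also has a zero in the component of $\cP_m$ containing $\theta$.

In sense (b), suppose $f_j$ has opposite signs at two points of the sign cell of $\cP$ containing $\theta$. For large $m$, these two points and $\theta$ share a sign cell of $\cP_m$.

In either sense, every $f_j$ that counts against $\theta$ under $\cP$ also counts under $\cP_m$ for all large $m$ in the subsequence. There are finitely many $f_j$, so $\cP$ settles $\theta$, and with it all of $K$.
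\end{proof}

The last lemma is a version of Grigoriev's argument \cite{Gr00}. We prove it in order to track the degree.

\begin{lem}
\label{lem:search}
The signs of $m$ polynomials of degree at most $E$ on $\RR^k$ can be determined by a decision tree of depth $O(k\log(2mE))$, with tests of degree at most $2mE$.
\end{lem}

\begin{proof}
The \emph{support} of $\theta$ is the set of these polynomials that do not vanish at $\theta$. List the possible supports $T_1,T_2,\dots$ in order of nondecreasing size. The polynomial $\sum_{l>i}\prod_{p\in T_l}p^2$ is nonzero at $\theta$ exactly when the support of $\theta$ contains some $T_l$ with $l>i$. By our ordering, this holds exactly when the support itself has index greater than $i$. So binary search finds the support.

Suppose $q\ge2$ sign vectors with that support are still possible. The product of a uniformly random subset of the support distinguishes any two of them with probability $1/2$. So some product splits them into parts of sizes $q_1,q_2$ with $q_1q_2\ge q(q-1)/4$. Each part has size at most $q-1$, and hence the other has size at least $q/4$. Testing this product removes at least a quarter of the possibilities.

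Both stages take a number of tests logarithmic in the number of sign vectors, which Lemma \ref{lem:warren} bounds by $(8eEm)^k$.
\end{proof}

\end{document}
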